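\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{result}{Theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\X}{\mathcal{X}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\mK}{\mathcal{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\zo}{\{0,1\}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\smce}{\mathsf{sMCE}}
\DeclareMathOperator*{\E}{\mathbf{E}}
\DeclareMathOperator{\Lin}{Lin}
\DeclareMathOperator{\sgn}{sgn}

\title{Multicalibration from One Convex Loss,\\ or Swap Agnostic Learning without the Swap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

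\begin{abstract}
We show that multicalibration follows from ordinary agnostic learning of a single convex loss. For every $\alpha$ we give an explicit convex loss, which depends only on the label and on $O(\alpha^{-3})$ scores, and a fixed link from scores to predictions. For every distribution and every bounded class $\mC$, each sufficiently accurate minimizer of this loss over the convex hull of $\mC$ gives a $(\mC,\alpha)$-swap multicalibrated predictor, and hence a swap omnipredictor. Empirical risk minimization needs $\tilde O(\mathrm{VC}(\mC)/\alpha^5)$ samples, and polynomial time when $\mC$ is given as a list. Earlier routes from loss minimization to multicalibration used a swapping adversary, many adaptive rounds, a nonconvex objective, or an assumption on the data. The same loss is a convex surrogate for large-margin halfspaces with Massart noise, where scalar convex surrogates are known to fail.

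We then prove a swap-free counterpart of the equivalence of Gopalan, Kim and Reingold \cite{GKR23}. Among the linear representations of the data that lose nothing on any convex loss, there is a smallest one. It is perfectly multicalibrated, and it is spanned by the minimizer of a \emph{generic} strongly convex loss with infinitely many scores.

Our explicit loss must be minimized to $\mathrm{poly}(1/\alpha)$ bits of accuracy, and its link is randomized. We prove that both features are unavoidable.
\end{abstract}

\section{Introduction}

Much of supervised learning follows one recipe: fix a convex loss, fix a linear class of hypotheses, and minimize. Multicalibration \cite{HKRR18} does not appear to follow it. It asks that the residual $\y-p(\x)$ be uncorrelated with every $c\in\mC$ on every level set of the predictor $p$. The constraints therefore depend on the predictor being trained, and the standard algorithms alternate between auditing the predictor and repairing it. In return one gets an omnipredictor, which competes with $\mC$ on all convex Lipschitz losses at once \cite{GKRSW22}.

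Gopalan, Kim and Reingold \cite{GKR23} asked whether multicalibration can be expressed as loss minimization, and whether omniprediction requires it. They answered both questions for \emph{swap} notions, in which an adversary sees $p$ and then picks a different competitor on each level set. A swap guarantee, however, is an equilibrium condition. It provides no objective that the learner can write down in advance and hand to a solver. This leaves the plainest form of their first question:
\emph{Is there one convex loss whose minimizers are multicalibrated?}

There were good reasons to expect that there is not. A minimizer is tailored to one loss, while a multicalibrated predictor must serve all convex losses; see the discussion in \cite{BGHKN24}. The optimality conditions of logistic regression give only multiaccuracy \cite{GHKRW23}. Moreover, multicalibration is strong enough to learn large-margin halfspaces with Massart noise, which is a standard example of a problem where convex surrogates fail \cite{DGT19}.

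\paragraph{Convexity via many scores.}
We show that the answer is yes, provided that the hypothesis outputs a vector of scores, as it does in multiclass logistic regression. The number of scores does not depend on the class or the data. We use the scores of a point to steer a random walk on the possible predictions, and charge a discounted sum of the squared errors along the walk, plus a ridge penalty. A steep discount has two effects. It forces a minimizer to steer each step almost optimally, so that the walk traces a run of a boosting algorithm. It also makes the loss convex.

The phenomenon is not special to this loss, and it bears on the second question of \cite{GKR23}. An individual omnipredictor need not even be accurate in expectation \cite{CGKRST26}. For linear representations we find the opposite: a representation that is optimal for all convex losses, with no swapping, must contain a multicalibrated one.

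\section{Our Contributions: Convex Surrogates for Swap Learning}

We first fix the definitions, and then describe the results.

\paragraph{Preliminaries.}
Examples $(\x,\y)$ come from a distribution $\mD$ on $\X\times\zo$, and $p^*(x)=\E[\y\mid \x=x]$. As in \cite{GKR23}, the class $\mC$ consists of functions $\X\to[-1,1]$, is closed under negation, and contains $0$ and $1$. We write $\Lin(\mC)$ for its span, $\Lin(\mC,W)$ for the combinations of total absolute weight at most $W$, and $\mK=\Lin(\mC,1)$ for its convex hull. Predictors take finitely many values in $[0,1]$, except in Section~\ref{sec:rep}. They may be randomized, with coins independent of the data. Unmarked norms are Euclidean, operator or $L^2$ norms.

\subsection{Definitions}

\begin{definition}[Swap multicalibration, \cite{GKR23}]
A predictor $p$ is $(\mC,\alpha)$-swap multicalibrated if
\[
\smce(p):=\sum_v\ \sup_{c\in\mC}\ \E\big[\one[p(\x)=v]\,c(\x)(\y-v)\big]\le\alpha .
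\]
\end{definition}

Each summand is nonnegative, and is unchanged if $\mC$ is replaced by $\mK$. The condition implies standard $(\mC,\alpha)$-multicalibration.

A \emph{convex loss with $m$ scores} is a function $\Lambda:\zo\times[-1,1]^m\to[0,1]$ that is convex in its second argument. A hypothesis $h\in\mK^m$ is \emph{$\delta$-optimal} for $\Lambda$ if it is an agnostic learner in the usual sense:
\[
\E[\Lambda(\y,h(\x))]\le\inf_{h'\in\mK^m}\E[\Lambda(\y,h'(\x))]+\delta .
\]
A \emph{link} $\psi$ is a possibly randomized map from $[-1,1]^m$ to predictions.

\begin{definition}[Convex surrogate]
A convex loss $\Lambda$, a link $\psi$ and a tolerance $\delta>0$ form a \emph{convex $\alpha$-surrogate} if, for all $\X$, $\mD$ and $\mC$, and every $\delta$-optimal $h$, the predictor $\psi\circ h$ is $(\mC,\alpha)$-swap multicalibrated.
\end{definition}

The loss and the link are fixed before the domain, the class and the data. Neither sees $x$ except through $h(x)$, and nothing is fitted after the minimization.

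\subsection{Characterizing Multicalibration without Swaps}

\paragraph{One convex loss suffices.}
Our main result is that convex surrogates exist.

\begin{result}[Informal statement of Theorems~\ref{thm:main} and~\ref{thm:erm}]\label{res:main}
For every $\alpha$ there is an explicit convex $\alpha$-surrogate with $O(\alpha^{-3})$ scores and $\log(1/\delta)=\tilde O(\alpha^{-2})$. Minimizing it on $\tilde O(\mathrm{VC}(\mC)/\alpha^5)$ examples gives a $(\mC,2\alpha)$-swap multicalibrated predictor. For finite $\mC$ this takes time $\mathrm{poly}(|\mC|,1/\alpha)$.
\end{result}

Thus swap agnostic learning and swap omniprediction reduce to \emph{one} instance of standard convex agnostic learning. So do the problems of learning large-margin Massart halfspaces and single-index models (Corollary~\ref{cor:apps}).

\paragraph{An equivalence for linear representations.}
Call a subspace $V$ of $\Lin(\mC)$ \emph{optimal} for a loss if restricting the scores to $V$ does not raise the minimum risk. Optimality for all convex losses is a form of omniprediction, in which one representation serves every loss through a linear readout fitted to that loss.

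\begin{result}[Informal statement of Theorem~\ref{thm:rep}]
Let $\Lambda$ be a generic strongly convex loss with infinitely many scores. For all $\mD$, $\mC$ and $V$, the following are equivalent:
\begin{itemize}
\item $V$ is optimal for the single loss $\Lambda$.
\item $V$ is optimal for every convex loss, with any number of scores.
\item $V$ contains a linearly multicalibrated representation (Definition~\ref{def:lmc}).
\end{itemize}
The smallest such $V$ is spanned by the constant $1$ and the coordinates of the minimizer of $\Lambda$. For this $V$, the predictor $\E[\y\mid V]$ is perfectly multicalibrated.
\end{result}

The three conditions parallel the three conditions in the main theorem of \cite{GKR23}, but no competitor is allowed to depend on a level set.

\paragraph{What a convex surrogate must pay.}
Two features of Theorem~\ref{res:main} cannot be removed.

\begin{result}[Informal statement of Theorems~\ref{thm:nodet}, \ref{thm:det} and~\ref{thm:prec}]
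For small $\alpha$, every convex $\alpha$-surrogate has a randomized link and has $\log(1/\delta)=\Omega(\alpha^{-1/2})$. It is enough to draw $O(\log(1/\alpha))$ random bits once, after which the predictor is deterministic.
\end{result}

The small tolerance does not lead to a large sample size. In Theorem~\ref{thm:erm}, $\delta$ is an optimization error on the sample, and only the multicalibration error has to generalize.

\subsection{Discussion and Related Work}

\paragraph{Multicalibration from loss minimization.}
Globus-Harris et al.\ \cite{GHKRS23} obtain multicalibration from polynomially many adaptively chosen regressions. The closest result to ours is due to B{\l}asiok et al.\ \cite{BGHKN24}. They show that minimizing squared loss over neural networks of a given size yields multicalibration against smaller networks, apart from a bounded number of sizes that depend on the distribution. That objective is nonconvex. Jin et al.\ \cite{JDNW25} use one minimization over tree ensembles, under a loss saturation assumption on the data. Our objective is convex and works for every distribution.

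\paragraph{Convex surrogates.}
Long and Servedio \cite{LS10} and Diakonikolas, Gouleakis and Tzamos \cite{DGT19} show that label noise defeats the minimization of convex potentials of a scalar margin. Corollary~\ref{cor:apps} shows that this barrier disappears for vector scores and high accuracy. Our notion of surrogate is modeled on the usual loss-and-link formulation. More general reductions to convex optimization, in which the loss may inspect $x$, are studied in \cite{CMW24}.

\paragraph{Techniques.}
Random walks steered by weak hypotheses come from martingale boosting \cite{LS05}, and the potential argument comes from \cite{HKRR18}. Geometric weights are a classical way to encode a lexicographic objective \cite{She82}. The new point is that, with a ridge term, these weights also make the whole nested procedure jointly convex. The smooth updates of Section~\ref{sec:det} are in the spirit of \cite{GKSZ22,BGHKN24}. The easy direction of Theorem~\ref{thm:rep} is the Jensen argument of \cite{LD89,GKRSW22}. To our knowledge the converse is new.

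\paragraph{Limitations.}
We do not claim a faster algorithm than boosting. Our sample bound is weaker than the optimal $\alpha^{-3}$ dependence, which other methods attain \cite{CLNR26}. We locate the best exponent of $1/\alpha$ in $\log(1/\delta)$ only between $1/2$ and $2$.

\subsection*{Organization of Manuscript}
Section~\ref{sec:main} constructs the surrogate, and Section~\ref{sec:rep} proves the equivalence. Section~\ref{sec:det} treats randomness in the link, and Section~\ref{sec:prec} treats accuracy.

\section{A Convex Loss for Swap Multicalibration}\label{sec:main}

\subsection{Statement of the Construction}

Fix $\alpha\in(0,1/2]$, and let $n$ be the least even integer with $n\ge1/\alpha$. Let $G=\{0,1/n,\dots,1\}$, and set
\[
N=n+1,\qquad T=n^2,\qquad m=NT,\qquad \tau=\frac1{4NT},\qquad \beta=\Big(\frac\tau4\Big)^2,\qquad \delta=\beta^{T+1}.
\]
Write a score vector as $t=(t_1,\dots,t_T)$, with blocks $t_s=(t_{s,v})_{v\in G}\in[-1,1]^N$. It defines a random walk on $G$ that starts at $\bv_0=1/2$. At step $s$, the walk draws a sign $\xi_s\in\{\pm1\}$ with mean $t_{s,\bv_{s-1}}$, and moves to $\bv_s=\bv_{s-1}+\xi_s/n$, clipped to $[0,1]$. Put
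\[
\pi_{s,v}(t)=\Pr[\bv_s=v],\qquad L_s(y,t)=\sum_{v\in G}\pi_{s,v}(t)\,(y-v)^2 .
\]
The loss is
\begin{equation}\label{eq:layered}
\Lambda(y,t)=\sum_{s=1}^T\beta^s\Big(L_s(y,t)+\tau\|t_s\|^2\Big).
\end{equation}
The link $\psi$ picks $s\in\{0,\dots,T-1\}$ uniformly and outputs $\bv_s$. So it outputs $v$ with probability $\psi_v(t)=\frac1T\sum_{s<T}\pi_{s,v}(t)$.

\begin{theorem}\label{thm:main}
The triple $(\Lambda,\psi,\delta)$ is a convex $\alpha$-surrogate. It has $m=O(\alpha^{-3})$ scores, and $\log(1/\delta)=O(\alpha^{-2}\log(1/\alpha))$.
\end{theorem}

\subsubsection{Preliminary Results}

The next two lemmas apply to any function of the form \eqref{eq:layered} in which $L_s$ depends only on $y$ and $t_1,\dots,t_s$, with $0<\tau\le1$ and $0<\beta\le1/2$. We write $\nabla_i$ for the derivative with respect to the block $t_i$.

\begin{lemma}[Steep discounting gives convexity]\label{lem:convex}
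Suppose that each $L_s$ is twice continuously differentiable in $t$, is convex in $t_s$, and satisfies
\[
\|\nabla_i\nabla_jL_s\|\le M^{2s-i-j}\qquad\text{for all } i,j\le s \text{ with } (i,j)\ne(s,s)
\]
on the cube. If $M\sqrt\beta\le\tau/4$, then $\Lambda(y,\cdot)$ is convex on the cube.
\end{lemma}

\begin{proof}
Fix a direction $u=(u_1,\dots,u_T)$. Let $\rho=M\sqrt\beta\le1/4$ and $w_i=\beta^{i/2}\|u_i\|$, with $w_i=0$ for $i\le0$. The $(s,s)$ block of the Hessian of $L_s$ is positive semidefinite. For any other block,
\[
\beta^s\,\big|u_i^\top(\nabla_i\nabla_jL_s)\,u_j\big|\le\rho^{2s-i-j}\,w_iw_j .
\]
Substitute $a=s-i$ and $b=s-j$. By Cauchy--Schwarz, $\sum_sw_{s-a}w_{s-b}\le\|w\|^2$, so
\[
u^\top(\nabla^2\Lambda)\,u\ \ge\ 2\tau\|w\|^2-\sum_{\substack{a,b\ge0\\(a,b)\neq(0,0)}}\rho^{a+b}\sum_{s=1}^Tw_{s-a}w_{s-b}
\ \ge\ \Big(2\tau+1-\frac1{(1-\rho)^{2}}\Big)\|w\|^2 .
\]
Since $(1-\rho)^{-2}-1\le4\rho\le\tau$, the right side is at least $\tau\|w\|^2$.
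\end{proof}

For $h\in\mK^m$, let $R_s(h)=\E[L_s(\y,h(\x))]$. For $c\in\mK^N$, let $h^{s\leftarrow c}$ be $h$ with its $s$th block replaced by $c$.

\begin{lemma}[Every block is nearly greedy]\label{lem:greedy}
Suppose that $0\le L_s\le B$ for all $s$, and that $h$ is $\beta^{T+1}$-optimal. Then for all $s\in[T]$ and $c\in\mK^N$,
\[
R_s(h)\le R_s(h^{s\leftarrow c})+\tau N+(2B+1)\beta .
\]
\end{lemma}

\begin{proof}
Replace $h$ by $h^{s\leftarrow c}$ in the risk of \eqref{eq:layered}. The terms before $s$ do not change. Term $s$ increases by at most $\beta^s\big(R_s(h^{s\leftarrow c})-R_s(h)+\tau N\big)$. The later ridge terms do not change, so the later terms increase by at most $B\sum_{r>s}\beta^r\le2B\beta^{s+1}$. By optimality, the total increase is at least $-\beta^{T+1}\ge-\beta^{s+1}$. Now divide by $\beta^s$.
\end{proof}

\subsubsection{Proof of the Main Theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
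The bounds on $m$ and $\delta$ follow from the definitions. Since $0\le L_s\le1$ and $\tau N\le1$, we have $0\le\Lambda\le4\beta\le1$.

\emph{Convexity.} The transition matrix of step $i$ is an affine function of $t_i$. Hence $L_s$ is affine in each block separately, and the diagonal blocks of its Hessian vanish. For $i\ne j$, fix the other blocks and view $L_s$ as a function $\varphi(t_i,t_j)\in[0,1]$. For unit vectors $a,a'$,
\[
a^\top(\nabla_i\nabla_jL_s)\,a'=\tfrac14\big(\varphi(a,a')-\varphi(a,-a')-\varphi(-a,a')+\varphi(-a,-a')\big)\in[-\tfrac12,\tfrac12].
\]
So Lemma~\ref{lem:convex} applies with $M=1$.

\emph{Multicalibration.} Let $h$ be $\delta$-optimal. The error of the walk at time $s$ is
\[
A_s=\sum_{v\in G}\ \sup_{c\in\mC}\ \E\big[\pi_{s,v}(h(\x))\,c(\x)(\y-v)\big].
\]
Clipping does not increase the distance to $y$. Expanding the square gives, for all $y$ and $t$,
\[
L_s(y,t)\le L_{s-1}(y,t)-\frac2n\sum_{v\in G}\pi_{s-1,v}(t)\,t_{s,v}\,(y-v)+\frac1{n^2}.
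\]
Neither $L_{s-1}$ nor $\pi_{s-1,v}$ depends on $t_s$. Therefore
\[
\inf_{c\in\mC^N}R_s(h^{s\leftarrow c})\le R_{s-1}(h)-\frac2nA_{s-1}+\frac1T .
\]
Apply Lemma~\ref{lem:greedy} with $B=1$. Since $\tau N+3\beta\le3/(4T)$, we get
\[
R_s(h)\le R_{s-1}(h)-\frac2nA_{s-1}+\frac7{4T}.
\]
Sum over $s\in[T]$, and use $R_0(h)=1/4$ and $R_T(h)\ge0$. This gives $\sum_{s<T}A_s\le n$. The supremum of an average is at most the average of the suprema, so
\[
\smce(\psi\circ h)\le\frac1T\sum_{s<T}A_s\le\frac1n\le\alpha. \qedhere
\]
\end{proof}

\subsection{Empirical Risk Minimization}

Say that $\mC$ has \emph{growth exponent} $d\ge1$ if it has at most $(r+1)^d$ distinct restrictions to any $r\ge1$ points. A finite class has exponent $\log_2|\mC|$. By Sauer's lemma, a Boolean class of VC dimension $d_0$, together with its negations and the constants $0,\pm1$, has exponent $d_0+3$. We make the usual measurability assumptions.

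\begin{theorem}\label{thm:erm}
Let $\mC$ have growth exponent $d$. There is a sample size
\[
r=O\big(d\,\alpha^{-5}\log(d/\alpha)+\alpha^{-2}\log(1/\kappa)\big)
\]
for which the following holds with probability $1-\kappa$. Every $h\in\mK^m$ that is $\delta$-optimal for $\Lambda$ on the sample has $\smce(\psi\circ h)\le2\alpha$ on $\mD$.

If $\mC$ is finite and its values on the sample are given as rationals, such an $h$ can be found in time polynomial in $1/\alpha$ and the input length.
\end{theorem}

\begin{proof}
For $c\in\mC^N$, let $F_{h,c}(x,y)=\sum_v\psi_v(h(x))\,c_v(x)(y-v)$, which lies in $[-1,1]$. Under any distribution, $\smce(\psi\circ h)=\sup_c\E[F_{h,c}]$. By Theorem~\ref{thm:main} applied to the empirical distribution, this is at most $\alpha$ on the sample. It remains to show that the empirical and true means of every $F_{h,c}$ differ by at most $\alpha$.

The function $\psi_v$ is affine in each coordinate of $t$. So for $h\in\mK^m$, the function $F_{h,c}$ is a convex combination of functions $F_{h',c}$ with $h'\in\mC^m$, and it suffices to control these. They have at most $(r+1)^{d(m+N)}$ restrictions to $r$ examples. By symmetrization, the finite class lemma and McDiarmid's inequality, with probability $1-\kappa$ their largest deviation is
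\[
O\Big(\sqrt{\big(dm\log(r+1)+\log(1/\kappa)\big)/r}\Big).
\]
This is at most $\alpha$ for the stated $r$.

For finite $\mC$, the empirical risk is a convex polynomial on a product of $m$ simplices, each with $|\mC|$ vertices. Its value and gradient can be computed exactly by multiplying the transition matrices of the walk. The ellipsoid method minimizes it to within $\delta$ in time polynomial in the input length, $m$ and $\log(1/\delta)$.
\end{proof}

\subsection{Consequences}

The next corollary uses only swap multicalibration. The calculations in parts 2 and 3 are variants of standard ones \cite{DGT19,KS09}. What is new is that one convex loss delivers these guarantees.

\begin{corollary}\label{cor:apps}
Let $h$ be $\delta$-optimal for $\Lambda$, and let $p=\psi\circ h$.
\begin{enumerate}
\item For all $W\ge1$ and $B\geq0$, $p$ is a swap omnipredictor against $\Lin(\mC,W)$ for the $B$-nice convex losses of \cite{GKR23}, with error $O((W+B)\alpha)$.
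\item Suppose that some $c^*\in\mK$ has $|c^*(x)|\ge\gamma$ and $\Pr[\y\ne\one[c^*(x)>0]\mid \x=x]\le\eta<1/2$ for all $x$. Then the classifier $\one[p>1/2]$ has error at most $\eta+\alpha+\alpha/\gamma$.
\item Suppose that $p^*=u\circ c^*$, where $c^*\in\mK$ and $u:[-1,1]\to[0,1]$ is nondecreasing and $L$-Lipschitz, with $L\ge1$. Then $\E[(p(\x)-p^*(\x))^2]\le3L\alpha$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part 1 holds for every $(\mC,\alpha)$-swap multicalibrated predictor by \cite[Theorem 4.3]{GKR23}. To apply that theorem, treat the coins of $p$ as part of $\x$.

For part 2, every $v\in[\eta,1-\eta]$ and every $x$ satisfy
\[
c^*(x)(p^*(x)-v)\ge\gamma\,(\min(v,1-v)-\eta).
\]
Summing over these level sets gives $\gamma\E[(\min(p,1-p)-\eta)_+]\le\alpha$. Testing with the constants $\pm1$ shows that the error of $\one[p>1/2]$ is at most $\E[\min(p,1-p)]+\alpha$.

For part 3, extend $u$ to a nondecreasing $L$-Lipschitz map from $[-2,2]$ onto $[0,1]$, and choose $a_v$ with $u(a_v)=v$. Then $(p^*(x)-v)^2\le L\,(c^*(x)-a_v)(p^*(x)-v)$. Since $(c^*-a_v)/3\in\mK$, summing over the level sets gives the bound.
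\end{proof}

\section{Characterizing Optimal Representations via Multicalibration}\label{sec:rep}

In this section the functions in $\mC$ need only be square integrable. Let $H$ be the closure of $\Lin(\mC)$ in $L^2(\mD)$, and let $\Pi$ be the orthogonal projection of $L^2(\mD)$ onto $H$. A \emph{representation} is a closed subspace $V\subseteq H$ that contains $1$. Conditioning on $V$ means conditioning on the values of all its members.

\begin{definition}\label{def:lmc}
A representation $V$ is \emph{linearly multicalibrated} if $\E[c(\x)\mid\y,V]\in V$ for every $c\in H$.
\end{definition}

To explain the name, let $q=\E[\y\mid V]$. Then
\[
\E[c(\x)(\y-q)\mid V]=q(1-q)\big(\E[c(\x)\mid \y=1,V]-\E[c(\x)\mid\y=0,V]\big).
\]
So the definition is the conjunction of two conditions. The first is that $\E[c(\x)(\y-q)\mid V]=0$ for all $c\in H$. It implies $\E[c(\x)(\y-q)\mid q]=0$, which is perfect multicalibration of $q$. The second is that $\E[c(\x)\mid V]\in V$, which is the linearity condition of \cite{LD89}.

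\paragraph{Losses.}
Here we allow every loss $\ell:\zo\times\R^m\to\R$, for any $m$, that is convex in $t$ and satisfies $|\ell(y,t)|=O(1+\|t\|^2)$. We say that $V$ is \emph{optimal} for $\ell$ if the risk has the same infimum over $V^m$ as over $H^m$.

We also need losses on the sequence space $\ell^2$. Consider the functions $g:\zo\times\ell^2\to\R$ that depend on finitely many coordinates, are twice continuously differentiable, and have finite norm
\[
\|g\|_*=\sup_{y,t}\big(|g|+\|\nabla g\|+\|\nabla^2g\|\big).
\]
Let $\mG$ be the open unit ball in the completion of this space. A subset of $\mG$ is \emph{comeager} if it contains a countable intersection of dense open sets. By Baire's theorem such a subset is dense. For $g\in\mG$, the loss
\[
\Lambda_g(y,t)=\tfrac12\|t\|^2-g(y,t)
\]
is $(1-\|g\|_*)$-strongly convex.

Let $\ell^2(V)$ be the Hilbert space of sequences $h=(h_j)$ in $V$ with $\sum_j\|h_j\|^2<\infty$. We define optimality for $\Lambda_g$ using $\ell^2(V)$ and $\ell^2(H)$. The risk of $\Lambda_g$ is continuous and strongly convex on $\ell^2(H)$, so it has a unique minimizer $h^g$. Let $V_g$ be the closed span of $1,h^g_1,h^g_2,\dots$.

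\subsection{Statement of Equivalence}

\begin{theorem}\label{thm:rep}
There is a comeager set $\mG^*\subseteq\mG$ such that the following holds for every $g\in\mG^*$, every $\mD$ and every $\mC$. The representation $V_g$ is linearly multicalibrated, and for each representation $V$ these properties are equivalent:
\begin{enumerate}
\item $V$ is optimal for $\Lambda_g$.
\item $V$ contains $V_g$.
\item $V$ contains a linearly multicalibrated representation.
\item $V$ is optimal for every convex loss with finitely many scores.
\end{enumerate}
In particular, $V_g$ does not depend on $g\in\mG^*$. It is both the smallest representation that is optimal for all convex losses and the smallest that is linearly multicalibrated.
\end{theorem}

This representation can be far smaller than $H$. Let $\mC$ be generated by the coordinates of $\x$. If $\y$ is the parity of two or more uniform bits, then $V_g$ consists of the constants. If $\x$ given $\y$ is Gaussian with mean $\mu_\y$ and a fixed invertible covariance $\Sigma$, then $V_g$ is spanned by $1$ and Fisher's discriminant $\langle\Sigma^{-1}(\mu_1-\mu_0),\x\rangle$.

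\subsubsection{Preliminary Results}

Let $\Phi$ be the countable family of tests
\[
\phi(y,t)=\one[y=b]\cos(\langle w,t\rangle+\theta),
\]
where $b\in\zo$, $\theta\in\{0,\pi/2\}$, and $w$ is a finitely supported rational vector. The next lemma says that the minimizer of a generic loss already spans the regression of every such test of its own output.

\begin{lemma}\label{lem:closed}
There is a comeager set $\mG^*\subseteq\mG$ such that, for all $g\in\mG^*$, all $\mD$ and $\mC$, and all $\phi\in\Phi$,
\[
\Pi\big[\phi(\y,h^g(\x))\big]\in V_g .
\]
\end{lemma}

\begin{proof}
For $\phi\in\Phi$ and $k\ge1$, let $O_{\phi,k}$ be the set of $g\in\mG$ for which some index $j$ and some $\epsilon\in(0,1/k)$ satisfy
\begin{equation}\label{eq:probe}
\sup_{y,t}\big|\partial_jg(y,t)-\epsilon\,\phi(y,t)\cos t_j\big|<\epsilon^2 .
\end{equation}
This set is open. To see that it is dense, take any $g_0\in\mG$ that depends on finitely many coordinates. Choose a coordinate $j$ used by neither $g_0$ nor $\phi$. Then $g_0+\epsilon\,\phi\sin t_j$ lies in $O_{\phi,k}$ for all small $\epsilon$, and tends to $g_0$ as $\epsilon\to0$. Let $\mG^*=\bigcap_{\phi,k}O_{\phi,k}$. This set does not depend on $\mD$ or $\mC$.

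Fix $g\in\mG^*$, $\phi$ and $k$. Take $j$ and $\epsilon$ as in \eqref{eq:probe}, and write $h=h^g$. The first-order condition in coordinate $j$ is
\[
h_j=\Pi\big[\partial_jg(\y,h(\x))\big].
\]
Since $\Pi$ is a contraction, \eqref{eq:probe} gives $\|h_j\|\le\epsilon+\epsilon^2\le2\epsilon$. It also gives
\[
\big\|h_j/\epsilon-\Pi[\phi(\y,h(\x))]\big\|\le\epsilon+\|1-\cos h_j\|\le\epsilon+\|h_j\|\le3/k .
\]
Now $h_j/\epsilon\in V_g$, the space $V_g$ is closed, and $k$ was arbitrary.
\end{proof}

\subsubsection{Proof of Equivalence}

\begin{proof}[Proof of Theorem~\ref{thm:rep}]
Take $\mG^*$ from Lemma~\ref{lem:closed}, and let $h=h^g$. Write any $c\in H$ as $c'+c''$, where $c'\in V_g$ and $c''\in H$ is orthogonal to $V_g$. For every $\phi\in\Phi$,
\[
\E[c''(\x)\,\phi(\y,h(\x))]=\big\langle c'',\,\Pi[\phi(\y,h(\x))]\big\rangle=0 .
\]
By continuity this extends to real frequencies $w$. Uniqueness of Fourier transforms then gives $\E[c''\mid\y,h_1,\dots,h_k]=0$ for every $k$. By martingale convergence, $\E[c''\mid\y,V_g]=0$. Hence $\E[c\mid\y,V_g]=c'$, and $V_g$ is linearly multicalibrated. This also proves $(2)\Rightarrow(3)$.

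$(3)\Rightarrow(4)$. Let $U\subseteq V$ be linearly multicalibrated. For $f\in H^m$, the hypothesis $f'=\E[f\mid\y,U]$ lies in $U^m$. By Jensen's inequality, $\E[\ell(\y,f')]\le\E[\ell(\y,f)]$ for every convex $\ell$.

$(4)\Rightarrow(1)$. Approximate $g$ uniformly by functions $g_k\in\mG$ that depend on finitely many coordinates. To minimize $\Lambda_{g_k}$ one sets all other coordinates to zero, so $V$ is optimal for $\Lambda_{g_k}$. The two infima for $\Lambda_{g_k}$ converge to the two infima for $\Lambda_g$.

$(1)\Rightarrow(2)$. By strong convexity, any sequence in $\ell^2(V)$ whose risk tends to the global minimum converges to $h^g$. Since $\ell^2(V)$ is closed, it contains $h^g$.
\end{proof}

Theorem~\ref{thm:main} gives an approximate, finite version of the step from optimality to multicalibration. Suppose that restricting the scores to a set $\mK'\subseteq\mK$ raises the minimum of the loss \eqref{eq:layered} by less than $\delta$. Then some $O(\alpha^{-3})$ members of $\mK'$, passed through $\psi$, form a predictor that is $\alpha$-swap multicalibrated against all of $\mC$.

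\section{Randomness in the Link}\label{sec:det}

\begin{theorem}\label{thm:nodet}
No convex $\frac1{20}$-surrogate has a deterministic link.
\end{theorem}

\begin{proof}
Suppose that $(\Lambda,\psi,\delta)$ is one, and let $\alpha=1/20$. For $\mu\in[\frac14,\frac34]$, put
\[
\ell_\mu=\mu\Lambda(1,\cdot)+(1-\mu)\Lambda(0,\cdot),\qquad S_\mu=\{t:\ell_\mu(t)<\inf\ell_\mu+\delta\}.
\]
Let $(\x,\y)=(0,1)$ with probability $\mu$, and let $(\x,\y)=(\pm1,0)$ with probability $(1-\mu)/2$ each. Take $\mC=\{0,\pm1,\pm x\}$. Since $\E[\x\mid\y]=0$, Jensen's inequality shows that the optimal risk is $\inf\ell_\mu$. So each constant $t\in S_\mu$ is $\delta$-optimal, and hence $|\psi(t)-\mu|\le\alpha$.

For $t,t'\in S_\mu$, the hypothesis $h(x)=\frac{t+t'}2+x\,\frac{t-t'}2$ lies in $\mK^m$. Its risk is at most $\frac12(\ell_\mu(t)+\ell_\mu(t'))$, so it is $\delta$-optimal. If $\psi(t)\ne\psi(t')$, then one of these values differs from $\psi(h(0))$. Its level set contains only the label $0$, which gives
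\[
\smce(\psi\circ h)\ge\frac{1-\mu}2(\mu-\alpha)\ge\frac3{32}-\frac\alpha2>\alpha .
\]
Therefore $\psi$ takes a single value $\varphi(\mu)$ on $S_\mu$. A point of $S_\mu$ also lies in $S_{\mu'}$ for all $\mu'$ near $\mu$. So $\varphi$ is locally constant, and hence constant, on $[\frac14,\frac34]$. This contradicts $|\varphi(\mu)-\mu|\le\alpha$.
\end{proof}

On the other hand, the coins can be tossed once and shared by all points. This yields deterministic predictors, as in \cite{HKRR18,GKR23}.

\begin{theorem}\label{thm:det}
For every $\alpha\in(0,1/2]$ there are a convex loss with $O(\alpha^{-4})$ scores, a tolerance $\delta$ with $\log(1/\delta)=O(\alpha^{-2}\log(1/\alpha))$, and a list of $O(\alpha^{-3})$ deterministic links with the following property. For all $\mD$ and $\mC$, and every $\delta$-optimal $h$, the average of $\smce(\psi\circ h)$ over the links $\psi$ in the list is at most $\alpha$.
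\end{theorem}

\begin{proof}
Let $b=\lceil5/\alpha\rceil$, $n=T=b^2$ and $N=n+1$. Let $S(u)=6u^5-15u^4+10u^3$ on $[0,1]$, extended by $0$ on the left and by $1$ on the right. It is twice continuously differentiable, with $0\le S'\le2$ and $|S''|\le6$. For $0\le i\le n$, put
\[
\phi_i(p)=S(np-i+1)-S(np-i).
\]
These functions form a partition of unity on $[0,1]$, and only $\phi_i$ and $\phi_{i+1}$ are nonzero on $[\frac in,\frac{i+1}n]$. Let $\sigma(z)=1/(1+e^{-z})$ and $f(z)=(\phi_i(\sigma(z)))_i$. Since $|\sigma'|,|\sigma''|\le1/4$, we have $\|f\|_1=1$, $\|f'\|_1\le n$ and $\|f''\|_1\le N^2$. Define
\[
z_0=0,\qquad z_s=z_{s-1}+\langle f(z_{s-1}),t_s\rangle,\qquad p_s=\sigma(z_s),\qquad L_s=\ln(1+e^{z_s})-yz_s .
\]
Use the loss \eqref{eq:layered} with $\tau=1/(4NT)$, $\beta=(\tau/(12N))^2$ and $\delta=\beta^{T+1}$. As $|z_s|\le T$, we have $0\le L_s\le T+1$, and so $0\le\Lambda\le2\beta(T+2)\le1$. The links are
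\[
\psi_{s,r}=\lfloor bp_s+r/b\rfloor/b,\qquad 0\le s<T,\quad 0\le r<b .
\]

\emph{Convexity.} We have $|\partial z_s/\partial z_{s-1}|\le N$, so $\|\nabla_iz_s\|\le N^{s-i}$. For $i\le j$ we also have $\|\nabla_i\nabla_jz_j\|\le N^{j-i}$. For $s>j$, the chain rule gives
\[
\|\nabla_i\nabla_jz_s\|\le N\|\nabla_i\nabla_jz_{s-1}\|+N^2\,\|\nabla_iz_{s-1}\|\,\|\nabla_jz_{s-1}\| .
\]
By induction, $\|\nabla_i\nabla_jz_s\|\le2N^{2s-i-j}$. The first two derivatives of the logistic loss are bounded by $1$. So for $(i,j)\ne(s,s)$,
\[
\|\nabla_i\nabla_jL_s\|\le3N^{2s-i-j}\le(3N)^{2s-i-j}.
\]
Also, $L_s$ is convex in $t_s$, because $z_s$ is affine in $t_s$. Thus Lemma~\ref{lem:convex} applies with $M=3N$.

\emph{Progress.} Let $h$ be $\delta$-optimal, and evaluate $p_s$ at $t=h(\x)$. Put
\[
A_s=\sum_i\ \sup_{c\in\mC}\ \E[\phi_i(p_s)\,c(\x)(\y-p_s)]\in[0,1].
\]
Adding $u$ to $z$ increases the logistic loss by at most $-u(y-\sigma(z))+u^2/8$. Apply Lemma~\ref{lem:greedy} to the blocks $(A_{s-1}c_i)_i$ with $c_i\in\mC$, and optimize over the $c_i$. Since $\tau N+(2T+3)\beta\le1/T$,
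\[
R_s(h)\le R_{s-1}(h)-\tfrac78A_{s-1}^2+\tfrac1T .
\]
Summing gives $\sum_{s<T}A_s^2\le\frac87(1+\ln2)\le2$. So the average of $A_s$ over $s<T$ is at most $2/b$.

\emph{Rounding.} Fix $s$ and $r$, and fix an auditor $c_v\in\mC$ for each value $v$. Let $v(i)=\lfloor(i+r)/b\rfloor/b$ and $I=\lfloor np_s\rfloor$. Then $\psi_{s,r}=v(I)$ and $|\psi_{s,r}-p_s|\le1/b$. Unless $b$ divides $I+r+1$, we have $v(I+1)=v(I)$, and so $c_{v(I)}(\x)=\sum_i\phi_i(p_s)\,c_{v(i)}(\x)$. It follows that
\[
\smce(\psi_{s,r}\circ h)\le A_s+\frac1b+2\Pr[\,b\text{ divides }I+r+1\,].
\]
The probability averages to $1/b$ over $r$. So the average over $s$ and $r$ is at most $5/b\le\alpha$.
\end{proof}

\section{The Necessity of High Accuracy}\label{sec:prec}

We finish with an example in which one function of $\mC$ is needed for multicalibration, but is worth exponentially little to every convex loss.

\begin{theorem}\label{thm:prec}
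Let $k\ge2$ be an integer and let $\alpha\le1/(800k^2)$. Every convex $\alpha$-surrogate has $\delta<2^{-k}$, whatever its number of scores.
\end{theorem}

Let $\lambda=1/(100k^2)$. The domain has an origin $o$, together with clean points $P_{j,s}$ and noisy points $Q_{j,s}$ for $j\in[k]$ and $s=\pm1$. The table gives the distribution and the functions $c_1,\dots,c_k$.
\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
point & mass & $p^*$ & $c_i$\\ \hline
$P_{j,s}$ & $\lambda/2$ & $(1+s)/2$ & $s\cdot\one[j=i]$\\
$Q_{j,s}$ & $\lambda$ & $1/2$ & $s\cdot\one[j\le i]$\\
$o$ & $1-3k\lambda$ & $1/2$ & $0$\\ \hline
\end{tabular}
\end{center}
Let $\mC=\{0,\pm1,\pm c_1,\dots,\pm c_k\}$, and let $\mK'$ be the convex hull of $\mC\setminus\{\pm c_k\}$.

\begin{lemma}\label{lem:useless}
For every convex loss $\Lambda$ with values in $[0,1]$ and every $h\in\mK^m$, some $h'\in(\mK')^m$ has risk at most $\lambda2^{1-k}$ above that of $h$.
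\end{lemma}

\begin{proof}
Write $h=b+\sum_ia_ic_i$, where $b,a_i\in\R^m$ and $|b|+\sum_i|a_i|\le1$ coordinatewise. Let $u_j=\sum_{i\ge j}a_i$. Then $h(P_{j,s})=b+sa_j$ and $h(Q_{j,s})=b+su_j$. On the box $\{u:|u|\le1-|b|\}$, define the convex function
\[
F(u)=\tfrac12\Lambda(1,b+u)+\tfrac12\Lambda(0,b-u).
\]
Let $\gamma$ be a subgradient of $F$ at $0$. Since $F$ takes values in $[0,1]$ and the box is symmetric, $|\langle\gamma,u\rangle|\le1$ on the box. The function $\Gamma(u)=F(u)-F(0)-\langle\gamma,u\rangle$ is convex and nonnegative, and $\Gamma(0)=0$. The risk of $h$ equals
\begin{equation}\label{eq:risk}
F(0)+\lambda\langle\gamma,u_1\rangle+\lambda\sum_{j=1}^k\big(\Gamma(a_j)+\Gamma(u_j)+\Gamma(-u_j)\big).
\end{equation}

Let $\rho_j=1-2^{j-k}$ for $j\le k$. Define $h'$ by keeping $b$ and setting $u_j'=\rho_ju_j$. Then $a_k'=0$, and for $j<k$,
\[
a_j'=\rho_{j+1}a_j+(\rho_j-\rho_{j+1})u_j .
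\]
Telescoping gives $\sum_j|a_j'|\le\rho_1\sum_j|a_j|$, so $h'\in(\mK')^m$. Since $\rho_j-\rho_{j+1}=1-\rho_j$ for $j<k$, convexity gives
\[
\Gamma(a_j')\le\Gamma(a_j)+(1-\rho_j)\Gamma(u_j),\qquad \Gamma(\pm u_j')\le\rho_j\Gamma(\pm u_j).
\]
Both inequalities are trivial for $j=k$. So the sum in \eqref{eq:risk} does not increase. The linear term changes by at most $\lambda(1-\rho_1)=\lambda2^{1-k}$.
\end{proof}

\begin{lemma}\label{lem:needed}
If a randomized predictor $p$ depends on $x$ only through $c_1(x),\dots,c_{k-1}(x)$, then $\smce(p)>\lambda/8$.
\end{lemma}

\begin{proof}
Suppose that $\smce(p)\le\lambda/8$. Only the clean points have $p^*\ne1/2$, so
\[
\E\big|p-\tfrac12\big|=\E\big[\sgn(p-\tfrac12)(p-\y)\big]+\E\big[\sgn(p-\tfrac12)(\y-\tfrac12)\big]\le\frac\lambda8+\frac{k\lambda}2\le k\lambda .
\]
By Markov's inequality, the event $W=\{|p-\frac12|\le4k\lambda\}$ has probability at least $3/4$. The origin has mass at least $1/2$, so $\Pr[W\mid\x=o]\ge1/2$. The same bound holds at $P_{k,\pm1}$, since $p$ cannot distinguish these points from $o$. The function $c_k$ vanishes on the other clean points, and $\E|c_k|\le3k\lambda$. Hence
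\[
\smce(p)\ge\E[\one_W\,c_k\,(\y-\tfrac12)]-\E[\one_W\,c_k\,(p-\tfrac12)]\ge\frac\lambda4-12k^2\lambda^2=0.13\,\lambda,
\]
which is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:prec}]
If $\delta\ge2^{-k}$, then $\delta>\lambda2^{1-k}$, and Lemma~\ref{lem:useless} gives a $\delta$-optimal $h'\in(\mK')^m$. By Lemma~\ref{lem:needed}, $\smce(\psi\circ h')>\lambda/8\ge\alpha$.
\end{proof}

\end{document}
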